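# Repairing Corrupted Entries in Subspace Recovery When Most Samples Are Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a subspace from data with two kinds of adversarial damage. All but an $\alpha$ fraction of the samples are arbitrary outliers, and every coordinate is overwritten in an $\varepsilon$ fraction of the remaining samples, so that possibly no sample is intact. We give a deterministic algorithm that alternates between repairing individual cells and removing or separating entire rows of the data matrix.

Under a fourth-moment condition, which random subspaces of $\mathbb R^d$ satisfy up to dimension $\sqrt{d/\log d}$, the algorithm tolerates $\varepsilon=\mathrm{poly}(\alpha)$, independently of both dimensions. It restores 99% of the inliers to any prescribed accuracy. It also lists at most $2/\alpha$ subspaces, one of which contains the true subspace to that accuracy and has only $\mathrm{poly}(1/\alpha)$ extra dimensions. The running time is a polynomial whose degree does not depend on $\alpha$. We show that such a guarantee is impossible at $\varepsilon=\alpha$. As a consequence we obtain subspace clustering with a constant fraction of adversarially corrupted entries and a majority of outliers.

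## 1 Introduction

In **list-decodable subspace recovery with corrupted entries** we observe $x_1,\dots,x_n\in\mathbb R^d$, viewed as the rows of a matrix. An unknown set $\mathcal I$ of $m\ge\alpha n$ rows, the inliers, follows the model

$$x_i=v_i+e_i+\nu_i,\qquad v_i\in V,\qquad i\in\mathcal I. \tag{1}$$

Here $V$ is an unknown subspace of dimension $r$, and $\nu_i$ is noise of norm at most $\eta$, possibly zero. The error $e_i$ has arbitrary values on its support $\Omega_i$. Each coordinate belongs to at most $\varepsilon m$ of the sets $\Omega_i$. The other $n-m$ rows are arbitrary. The adversary chooses the outliers, the supports and the values after seeing the clean points $v_i$. We want to recover these points and $V$.

The regime of interest has **small $\alpha$ and constant $\varepsilon$**, with $r$ and $d$ growing. A majority of outliers can imitate other subspaces, so we must allow a short list of candidates. Already at $\varepsilon\approx1/d$ the adversary can touch every inlier, so damaged rows cannot simply be counted as outliers.

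Subspace clustering leads directly to this regime, because each cluster sees all the others as outliers. Soltanolkotabi, Elhamifar and Candès [17] ask for clustering methods that provably withstand sparsely corrupted entries. The same combination is studied in statistics as casewise and cellwise contamination [1, 12]. Can an efficient algorithm correct a constant fraction of the entries when the inliers are a small, unidentified minority?

The two kinds of damage protect each other. Recognizing an inlier requires correcting its cells, while recognizing a corrupted cell requires knowing which rows to compare it with.

**Our Contribution:** We answer the question affirmatively for every constant $\alpha>0$. Although the subspace can only be list-decoded, the cells can be decoded *uniquely*: a single repaired matrix is correct on almost all rows of every set of inliers present in the data. Cell errors can therefore be removed before any other list-decoding method is run. We also show that the tolerable $\varepsilon$ must shrink at least linearly with $\alpha$.

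### 1.1 Related Work

**Corrupted entries:** Robust PCA corrects a constant fraction of errors at random locations [4]. For adversarial locations [5], the guarantees of [6, 11, 15] allow a fraction of order $1/r$ in each row and column of an incoherent matrix. All rows must come from one low-rank matrix.

**Corrupted samples:** Outlier Pursuit [19] tolerates an $O(1/r)$ fraction of outliers. Hardt and Moitra [10] handle $\alpha>r/d$ under a general-position assumption. An arbitrary majority of outliers is handled by the list-decoding algorithms of Raghavendra and Yau [16], Bakshi and Kothari [2], Ivkov and Kothari [13], and Diakonikolas, Kane, Lee, Pensia and Pittas [8]. These are the closest results to ours, and they assume inliers without corrupted entries. We know of no earlier polynomial-time guarantee for a majority of outliers together with a cell error rate independent of $r$ and $d$.

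**Borrowed techniques:** Our row step adapts the whitened quadratic filter of [8], which builds on the multifilter of [9]. We add a ridge term so that it tolerates an adversarial perturbation of every inlier. Certifying a subspace through its $2\to4$ norm is due to Barak et al. [3]. Geometrically decreasing thresholds are used in [15]. Dropping rows temporarily and restoring them later is used for matrix completion in [14]. The main new ingredient is a cell step that reduces the error on the inliers without identifying them.

## 2 Our Algorithm

The algorithm maintains a partition of the rows. For each part it keeps a *predictor*: a matrix $B$ that nearly fixes $V$, and a probability vector $\mu$ describing the coordinates on which the outputs of $B$ may concentrate. Each round halves an error scale $\delta$ by acting on two kinds of objects.

1. The *cell step* predicts each row with $B$ and clips the entries that are far from the prediction. The right clipping level depends on the column and on the unknown inliers. We find it by starting too high and repeatedly averaging over the rows whose clipped residual is small.
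2. The *row step* looks for a quadratic form of large variance on the repaired rows. Such a form either exposes outliers or separates two large groups, in which case the part is split. If there is none, the principal subspace of the rows gives a better predictor.

Clipping and row removal are undone at the start of every round, so their mistakes do not accumulate. Only splits are permanent.

**Termination:** Both sides of a split have at least $\alpha n/4$ rows. Hence at most $8/\alpha$ parts are processed, and each arises from at most $4/\alpha$ splits. Each pass through the loop of the row step either ends the loop or removes a row.

**Parameters:** The inputs are $\alpha\in[1/n,1]$, a regularity constant $K\ge1$, a failure fraction $0<\zeta\le1/(8K^2)$, and an accuracy $\delta_*\in(0,1)$. Set

$$\beta=\frac{\alpha^2\zeta}{24},\qquad \omega=\frac{24K}{\alpha},\qquad \ell=\frac{18}{\alpha\sqrt\beta},\qquad L=\frac{2\ell}{\sqrt\beta},$$

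$$a=\frac{210K\omega L}{\alpha},\qquad b=5a,\qquad \gamma=\Big(\frac{\beta}{240Ka^2}\Big)^4,\qquad \varepsilon_0=\gamma^3.$$

We write $\|\cdot\|$ for the Euclidean and operator norms, and $P_W$ for the projector onto $W$. The vector $\mathrm{clip}(x;t)$ truncates each $x_j$ to $[-t_j,t_j]$.

Let $\mathcal Q$ be the set of $d\times d$ matrices $Q$, with rows $Q_j$, for which there are symmetric matrices $Y,Y_1,\dots,Y_d$ satisfying

$$Q_jQ_j^\top\preceq Y_j,\qquad 0\preceq Y\preceq I,\qquad \sum_j\langle X,Y_j-Y/d\rangle^2\le\frac Kd\|X\|_F^2\quad\text{for all }X. \tag{2}$$

The last constraint bounds the operator norm of the matrix with rows $\mathrm{vec}(Y_j-Y/d)$. Thus (2) is a bounded semidefinite system of polynomial size. It is strictly feasible at $Q=0$, $Y=I/2$, $Y_j=I/(2d)$.

---

**Algorithm 1: Cell and Row Repair**

Set $\hat x_i=x_i$ for all $i$, and put the part $[n]$ in a queue. Let $T=\lceil\log_2(\sqrt d/\delta_*)\rceil$.

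For each part $A$ taken from the queue, start with $B=0$ and uniform $\mu$. For $\delta=2^T\delta_*,\dots,2\delta_*,\delta_*$, run the cell step and then the row step. If $A$ is split, queue both sides and go to the next part. If $A$ is abandoned, go to the next part. If all rounds finish, output $(A,W)$ and set $\hat x_i=z_i$ for $i\in A$.

**Cell step.** Let $\rho=12a\delta\sqrt{K/\beta}$ and $\bar\rho=3b\rho$. Let $s_0$ be the first of $4\rho,8\rho,\dots$ that is at least $\sqrt{nKd}$.

1. For each $i\in[n]$, start from $z=0$. For $s=s_0,s_0/2,\dots,4\rho$, update
$$z\leftarrow Bz+\mathrm{clip}\big(x_i-Bz;\ 2b^2s\sqrt\mu\big),$$
with the square root taken entrywise. Then set $y_i=Bz$.
2. Start from $t=(\bar\rho,\dots,\bar\rho)$ and repeat the following $\lceil\log_2d\rceil$ times. Put $c_{ij}=\min\{(x_{ij}-y_{ij})^2,t_j^2\}$. Keep the rows with $\sum_jc_{ij}\le4\bar\rho^2/\gamma+\gamma\|t\|^2/4$. Update $t_j^2\leftarrow\frac{2}{\gamma n}\sum_{i\text{ kept}}c_{ij}$ for all $j$.
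3. Return $z_i=y_i+\mathrm{clip}(x_i-y_i;t)$ for all $i$.

**Row step.** Let $\lambda=\min(1,\delta^2)$, $\kappa=\max(1,\delta^2)$ and $\sigma=3\omega\sqrt\kappa$. Set $S=A$ and give each row one unit of credit.

1. If $|S|<\alpha n/2$, abandon $A$. Otherwise let $C=|S|^{-1}\sum_{i\in S}z_iz_i^\top$ and $H=(C+\lambda I)^{-1/2}$. By an eigenvector computation, find $X$ with $\|X\|_F=1$ that maximizes the variance over $S$ of $f_i=z_i^\top HXHz_i$. If this variance is at most $L^2\sigma^2$, go to step 4.
2. Let $f_-$ and $f_+$ be the $\lceil\alpha n/4\rceil$-th smallest and largest values of $f$ on $S$. If $f_+-f_->\ell\sigma$, divide $(f_-,f_+)$ into $\lceil2/\alpha\rceil$ equal open intervals. Let $c$ be the midpoint of one containing the fewest of these values. Split $A$ into $\{f_i\le c\}$ and $\{f_i>c\}$, and stop.
3. Otherwise take credit from the rows of $S$ in proportion to $(f_i-f_-)^2$ until some row has none. Remove the rows without credit from $S$, and return to step 1.
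4. Let $W$ be spanned by the eigenvectors of $C$ with eigenvalue above $\lambda/2$. Find $Q\in\mathcal Q$ minimizing $\|P_W-Q\|_F$ up to additive error 1, and put $F=P_W-Q$. If $\delta\ge1$, set $B=Q$ and take $\mu$ uniform. If $\delta<1$, set $B=P_W$ and $\mu_j=(1/d+\|F_j\|^2)/(1+\|F\|_F^2)$.

---

## 3 Performance Guarantees

Let $U\in\mathbb R^{d\times r}$ be an orthonormal basis of $V$, with rows $u_1,\dots,u_d$. Write $P=UU^\top$ and $v_i=U\xi_i$. Our main result is deterministic, and Corollary 1 specializes it to random data.

**Regularity:** Vectors $g_1,\dots,g_N\in\mathbb R^r$ with second moment $M=N^{-1}\sum_ig_ig_i^\top$ are *$K$-regular* if

$$I\preceq M\preceq KI\qquad\text{and}\qquad\frac1N\sum_i\langle X,g_ig_i^\top-M\rangle^2\le K\|X\|_F^2\quad\text{for all }X.$$

**Assumption on the inliers:** The family $(\xi_i)_{i\in\mathcal I}$ is $K$-regular. We write $\Sigma_0$ for its second moment and $\Sigma=U\Sigma_0U^\top$.

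**Assumption on the subspace:** The family $(\sqrt d\,u_j)_{j\le d}$ is $K$-regular. This excludes sparse vectors from $V$, which could be confused with cell errors.

**Theorem 1 (Repair and recovery).** *Algorithm 1 outputs at most $2/\alpha$ pairs $(A,W)$, with disjoint sets $A$. Let $(\mathcal I,V)$ be any inlier set and subspace satisfying (1) and the two assumptions, with $\varepsilon\le\varepsilon_0$ and $\eta\le\varepsilon_0\delta_*$. Then some output pair $(A,W)$ satisfies:*

*(a)* **Repair:** *all but $\zeta m$ inliers lie in $A$ and have $\|\hat x_i-v_i\|\le\delta_*$.*

*(b)* **Subspace Recovery:** *$\|(I-P_W)U\|_F\le a\delta_*$ and $\dim W\le r+a^2$.*

*The running time is polynomial in $n$, $d$ and $\log(K/\delta_*)$, with an absolute exponent.*

We count real arithmetic operations and treat eigendecomposition as a primitive.

**Remark 1.** Both $a$ and $1/\varepsilon_0$ are polynomial in $K/(\alpha\zeta)$ and independent of $n$, $d$ and $r$. The algorithm does not need to know $r$. When $\eta=0$, exponentially small error takes polynomial time.

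**Remark 2.** The constants are not optimized: our $\varepsilon_0$ scales as $\alpha^{144}$. Some polynomial dependence on $\alpha$ is necessary, even with unlimited computation, as the next proposition shows. We do not determine the best exponent.

**Proposition 1.** *Let $d\ge4$, and let $\alpha d$ be a positive integer. There is a data set that satisfies (1) and the two assumptions in $d$ different ways, each with $r=K=1$, $\eta=0$ and $\varepsilon=\alpha$, such that:*

- *Any repaired matrix is within $1/d$ of the clean point on at most a $1/(\alpha d)$ fraction of the inliers, for one of the $d$ choices.*
- *If a list of subspaces contains, for each choice, a $W$ with $\|(I-P_W)U\|_F\le1/d$, then its dimensions sum to at least $d$.*

**Corollary 1.** *Let $V$ be uniformly random, let the $v_i$ be independent $\mathcal N(0,2P)$ vectors, and suppose $r^2\le\min(d/\log d,\ m/\log m)$.*

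*(C1) With probability $1-O(1/d+1/m)$, both assumptions hold with $K=160$. Theorem 1 then applies against every adversary.*

*(C2) Suppose also that $\eta=0$, $\varepsilon\le\varepsilon_0$ and $n\ge d^{\mathrm{poly}(1/\alpha)}$. For any $\delta\in(0,1/2)$, in time $(n\log(1/\delta))^{\mathrm{poly}(1/\alpha)}$ one can list $O_\alpha(1)$ projectors such that, with high probability, one of them has rank exactly $r$ and is within $\delta$ of $P$ in operator norm.*

**Corollary 2 (Subspace clustering).** *Suppose the data contain clusters $(\mathcal I_p,V_p)$, each satisfying the hypotheses of Theorem 1, together with arbitrary outliers. Suppose that $(I-P_{V_q})P_{V_p}$ has more than $a^2$ singular values above $2a\delta_*$ whenever $p\ne q$. Then distinct clusters have distinct output parts. Thus all but a $\zeta$ fraction of each cluster is both repaired and correctly grouped.*

For a fixed number of clusters of comparable size, the subspaces may therefore intersect in all but a constant number of their dimensions.

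**Proof of Theorem 1.** Call $(B,\mu)$ a *$\delta$-predictor* if $\mu$ is a positive probability vector and

$$\|(I-B)U\|_F\le6a\delta,\qquad\sum_j\frac{(Bw)_j^4}{\mu_j}\le b^4\|w\|^4\quad\text{for all }w. \tag{3}$$

We use two lemmas, proved in Appendices A and B.

**Lemma 1.** *If $\delta\ge\delta_*$ and $(B,\mu)$ is a $\delta$-predictor, then the cell step achieves $\|z_i-v_i\|\le\delta$ for all but $3\beta n$ inliers.*

**Lemma 2.** *Let $G\subseteq\mathcal I\cap A$ satisfy $|\mathcal I\setminus G|\le\zeta m-\beta n$, and suppose $\|z_i-v_i\|\le\delta$ on $G$. Then the row step does one of the following.*

*(i) It splits $A$, and one side contains all but $2\beta n$ rows of $G$.*

*(ii) It returns a $(\delta/2)$-predictor and a subspace $W$ with $\|(I-P_W)U\|_F\le a\delta$ and $\dim W\le r+a^2\kappa$.*

Starting from $[n]$, we follow a chain of parts in which the part reached after $k$ splits misses at most $5k\beta n$ inliers. Recall that $k\le4/\alpha$.

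Consider such a part $A$. The initial pair is a $2^T\delta_*$-predictor, because $\|U\|_F\le\sqrt d$. In a round that begins with a $\delta$-predictor, let $G$ be the set of inliers in $A$ with $\|z_i-v_i\|\le\delta$. Lemma 1 gives

$$|\mathcal I\setminus G|+\beta n\le(20/\alpha+4)\beta n\le\alpha\zeta n\le\zeta m. \tag{4}$$

So Lemma 2 applies. In case (i), one side of the split misses at most $5(k+1)\beta n$ inliers, and the chain continues with that side. In case (ii), the next round begins with a valid predictor.

The chain therefore ends in a part that finishes the round $\delta=\delta_*$. For that part, (4) gives (a), and Lemma 2(ii) with $\kappa=1$ gives (b).

Output parts are disjoint and have at least $\alpha n/2$ rows, which bounds their number. The running time follows from the termination argument and the loop lengths in Section 2. ∎

## A Auxiliary Lemmas for the Cell Step

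We first record three inequalities. Regularity gives $\sum_{i\in\mathcal I}\langle w,\xi_i\rangle^4\le(K^2+K)m\|w\|^4$. By Cauchy–Schwarz, for every $\mathcal T\subseteq\mathcal I$,

$$\sum_{i\in\mathcal T}\langle w,\xi_i\rangle^2\le K\sqrt{2|\mathcal T|m}\,\|w\|^2. \tag{5}$$

In the same way, (3) gives for every $\Gamma\subseteq[d]$

$$\sum_{j\in\Gamma}(Bw)_j^2\le b^2\sqrt{\mu(\Gamma)}\,\|w\|^2. \tag{6}$$

In particular $\|B\|\le b$.

Finally, take an inlier $i$ and any vector $y$. Put $E=v_i+\nu_i-y$ and $z'=y+\mathrm{clip}(x_i-y;t)$. Then $z'-v_i-\nu_i=\mathrm{clip}(E+e_i;t)-E$, so

$$|(z'-v_i-\nu_i)_j|\le(|E_j|-t_j)_++2t_j\mathbf 1\{j\in\Omega_i\}. \tag{7}$$

In the rest of this appendix the hypotheses of Lemma 1 hold.

**Lemma 3 (Prediction).** *There is a set $G_0$ containing all but $2\beta n$ inliers such that, for $i\in G_0$, the residual $E_i=v_i+\nu_i-y_i$ satisfies*

$$E_i=(I-B)v_i+\nu_i+Bh_i,\qquad\|h_i\|\le2\rho,\qquad\|E_i\|\le\bar\rho.$$

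*Proof.* We have

$$\sum_{i\in\mathcal I}\|(I-B)v_i\|^2\le nK(6a\delta)^2=\beta n\rho^2/4,\qquad \sum_{i\in\mathcal I}\mu(\Omega_i)\le\varepsilon_0n.$$

Let $G_0$ consist of the inliers with $\|(I-B)v_i\|\le\rho/2$ and $\mu(\Omega_i)\le\varepsilon_0/\beta$. By Markov's inequality it misses at most $2\beta n$ inliers. Our parameters give $\varepsilon_0/\beta\le1/(1024b^4)$ and $\eta\le\rho/4$.

Fix $i\in G_0$. We show by induction that $h=v_i-z$ has norm at most $s$ before the update at scale $s$. This holds initially, since $\|v_i\|^2\le m\operatorname{tr}\Sigma_0\le nKd$.

Apply (7) with $y=Bz$ and $t_j=2b^2s\sqrt{\mu_j}$. Here $E=(I-B)v_i+\nu_i+Bh$. Using $(|u|-t)_+\le u^2/(4t)$ for the term $Bh$, and then (3), we get

$$\|z'-v_i\|\le\|(I-B)v_i\|+2\eta+\Big(\sum_j\frac{(Bh)_j^4}{64b^4s^2\mu_j}\Big)^{1/2}+4b^2s\sqrt{\mu(\Omega_i)}\le\rho+\frac s8+\frac s8.$$

This is at most $s/2$ because $s\ge4\rho$. After the last update $\|h\|\le2\rho$, and hence $\|E_i\|\le\rho+2b\rho\le\bar\rho$. ∎

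The term $(I-B)v_i$ may be concentrated on a few unknown columns. The next lemma shows that step 2 finds thresholds that accommodate them.

**Lemma 4 (Column thresholds).** *At the end of step 2, $\|t\|\le13b\rho/\gamma$. Moreover, for each $j$, at most $\gamma n$ rows $i\in G_0$ have $|E_{ij}|>t_j$.*

*Proof.* Each update satisfies

$$\|t_{\rm new}\|^2\le\frac2\gamma\Big(\frac{4\bar\rho^2}\gamma+\frac{\gamma\|t\|^2}4\Big)=\frac{8\bar\rho^2}{\gamma^2}+\frac{\|t\|^2}2.$$

Starting from $d\bar\rho^2$, after $\lceil\log_2d\rceil$ updates we have $\|t\|^2\le17\bar\rho^2/\gamma^2$. This gives the first claim.

Let $\theta_j$ be the least nonnegative number such that at most $\gamma n$ rows of $G_0$ have $|E_{ij}|>\theta_j$. We show that $t_j\ge\theta_j$ throughout. Initially this follows from $\|E_i\|\le\bar\rho$.

For $j\notin\Omega_i$ we have $x_{ij}-y_{ij}=E_{ij}$. Therefore

$$\sum_{i\in G_0}\sum_jc_{ij}\le n\bar\rho^2+\varepsilon_0n\|t\|^2\le n\big(\bar\rho^2+\gamma^2\|t\|^2/16\big).$$

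By Markov's inequality, all but $\gamma n/4$ rows of $G_0$ are kept.

If $\theta_j=0$ there is nothing to prove. Otherwise more than $\gamma n$ rows of $G_0$ have $|E_{ij}|\ge\theta_j$. At least $(\gamma-\gamma/4-\varepsilon_0)n\ge\gamma n/2$ of them are kept and are uncorrupted in column $j$. Since $t_j\ge\theta_j$, each of these has $c_{ij}\ge\theta_j^2$. So the updated threshold is again at least $\theta_j$. ∎

**Proof of Lemma 1.** For $i\in G_0$ let $\Lambda_i=\{j:|E_{ij}|>t_j\}$. By Lemma 4, each column lies in at most $\gamma n$ of these sets. By (7) and Lemma 3,

$$\|z_i-v_i\|\le\|((I-B)v_i)_{\Lambda_i}\|+\|(Bh_i)_{\Lambda_i}\|+2\|t_{\Omega_i}\|+2\eta.$$

We bound the first term column by column. Applying (5) with $w$ equal to each row of $(I-B)U$ gives

$$\frac1n\sum_{i\in G_0}\|((I-B)v_i)_{\Lambda_i}\|^2\le K\sqrt{2\gamma}\,(6a\delta)^2\le\sqrt\gamma\,\rho^2.$$

We bound the second term row by row. Since $\sum_i\mu(\Lambda_i)\le\gamma n$, inequality (6) and Cauchy–Schwarz give

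$$\frac1n\sum_{i\in G_0}\|(Bh_i)_{\Lambda_i}\|^2\le\frac{4b^2\rho^2}{n}\sum_{i\in G_0}\sqrt{\mu(\Lambda_i)}\le4b^2\rho^2\sqrt\gamma.$$

For the third term, $n^{-1}\sum_i\|t_{\Omega_i}\|^2\le\varepsilon_0\|t\|^2\le(13b\rho)^2\gamma$. Also $\eta\le\gamma^3\rho$. Together these yield

$$\Big(\frac1n\sum_{i\in G_0}\|z_i-v_i\|^2\Big)^{1/2}\le\rho\big(\gamma^{1/4}+2b\gamma^{1/4}+26b\gamma^{1/2}+2\gamma^3\big)\le4b\rho\gamma^{1/4}\le\sqrt\beta\,\delta.$$

So at most $\beta n$ rows of $G_0$ have error above $\delta$. At most $2\beta n$ inliers lie outside $G_0$, and the lemma follows. ∎

## B Lemmas on the Row Step

Throughout this appendix the hypotheses of Lemma 2 hold. Note that $\lambda\kappa=\delta^2$. Put $J=G\cap S$, and write $\mathbb E_J$ and $\mathbb E_S$ for averages over these sets.

As long as $|G\setminus S|\le\beta n$, we have $|\mathcal I\setminus J|\le\zeta m$. Then (5) and $\zeta\le1/(8K^2)$ give

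$$|J|\ge\tfrac78m\ge\tfrac78\alpha n,\qquad\tfrac12I\preceq\mathbb E_J\,\xi_i\xi_i^\top\preceq2KI. \tag{8}$$

**Lemma 5 (Concentration of the inliers).** *If (8) holds, then $\|HU\|^2\le12/\alpha$. Moreover, for every $X$ with $\|X\|_F=1$, the values $f_i=z_i^\top HXHz_i$ and $f^*=\langle X,H\Sigma H\rangle$ satisfy $\mathbb E_J(f_i-f^*)^2\le\sigma^2$.*

*Proof.* Let $\phi_i=Hz_i$ and $g_i=Hv_i$. On $J$ we have $\|\phi_i-g_i\|^2\le\delta^2/\lambda=\kappa$. Also

$$\mathbb E_J\phi_i\phi_i^\top\preceq\frac{|S|}{|J|}HCH\preceq\frac2\alpha I.$$

If $\delta\ge1$, then $\|HU\|\le\|H\|\le1$. If $\delta<1$, then $\kappa=1$, and

$$\tfrac12HUU^\top H\preceq\mathbb E_Jg_ig_i^\top\preceq(4/\alpha+2)I.$$

In both cases $\|HU\|^2\le12/\alpha$. By (8), it follows that $\mathbb E_Jg_ig_i^\top\preceq\omega I$.

Now decompose

$$f_i-f^*=\phi_i^\top X(\phi_i-g_i)+(\phi_i-g_i)^\top Xg_i+\langle U^\top HXHU,\ \xi_i\xi_i^\top-\Sigma_0\rangle.$$

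The first term has mean square at most $\kappa\,\mathbb E_J\|X^\top\phi_i\|^2\le\kappa\omega$. The second has mean square at most $\kappa\,\mathbb E_J\|Xg_i\|^2\le\kappa\omega$. By regularity, the third has mean square at most $2K\|HU\|^4\le\omega^2$. The claim follows from $2\sqrt{\kappa\omega}+\omega\le\sigma$. ∎

**Lemma 6 (Removing and splitting).** *The bound $|G\setminus S|\le\beta n$ always holds, and $A$ is not abandoned. If $A$ is split, Lemma 2(i) holds. If step 4 is reached, then*

$$\|H(C-\Sigma)H\|_F\le D:=2L\sigma/\sqrt\alpha. \tag{9}$$

*Proof.* Suppose $|G\setminus S|\le\beta n$ at the start of a pass. Then (8) rules out abandonment. By Lemma 5, at least $\frac34|J|>\alpha n/2$ of the values lie in $[f^*-2\sigma,f^*+2\sigma]$. Hence

$$f_--2\sigma\le f^*\le f_++2\sigma.$$

*Removal.* In step 3 we have $|f^*-f_-|\le(\ell+2)\sigma$. Therefore

$$\sum_{i\in J}(f_i-f_-)^2\le|S|(\ell+3)^2\sigma^2\le\beta|S|L^2\sigma^2\le\beta\sum_{i\in S}(f_i-f_-)^2,$$

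where the last inequality holds because the variance exceeds $L^2\sigma^2$. So $G$ pays at most a $\beta$ share of all the credit taken. The total credit is at most $n$, and each removed row has paid one unit. This preserves $|G\setminus S|\le\beta n$.

*Splitting.* The interval chosen in step 2 contains at most $\alpha n/2$ values, so it does not contain $[f^*-2\sigma,f^*+2\sigma]$. Its half-length exceeds $\ell\sigma\alpha/6=3\sigma/\sqrt\beta$. Thus $|f^*-c|\ge\sigma/\sqrt\beta$. By Chebyshev's inequality, at most $\beta n$ rows of $J$ fall on the side of $c$ opposite to $f^*$. Adding the rows of $G\setminus S$ gives Lemma 2(i).

*Stopping.* If step 4 is reached, then for every unit $X$,

$$|\langle X,H(C-\Sigma)H\rangle|=|\mathbb E_Sf-f^*|\le|\mathbb E_Sf-\mathbb E_Jf|+\sigma\le\sqrt{|S|/|J|}\,L\sigma+\sigma\le D.\qquad∎$$

**Lemma 7 (The principal subspace).** *In step 4,*

$$\dim W\le r+a^2\kappa,\qquad\|(I-P_W)U\|_F\le a\delta,\qquad\|P_W-P\|_F\le a\sqrt\kappa.$$

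*Proof.* By (9), any subspace on which the quadratic form of $H(C-\Sigma)H$ is at least $c_0\|w\|^2$, with $c_0>0$, has dimension at most $D^2/c_0^2$. We use this twice.

On $\{w\in W:U^\top Hw=0\}$ the form equals $w^\top HCHw\ge\|w\|^2/3$. Hence $\dim W\le r+9D^2\le r+a^2\kappa$.

Let $\Pi_+$ project onto the eigenvectors of $C$ with eigenvalue above $4K$. On its range the form is at least $(\frac45-\frac14)\|w\|^2$. Hence $\operatorname{rank}\Pi_+\le4D^2$.

Put $\Pi=I-P_W$. Then $\|\Pi H^{-1}\|\le\sqrt{3\lambda/2}$, so Lemma 5 gives $\|\Pi U\|\le\sqrt{18\lambda/\alpha}$. We also have $\|H^{-1}(I-\Pi_+)\|\le\sqrt{5K}$ and $\Pi C\Pi_+=0$. Consequently

$$\begin{aligned}\|\Pi(\Sigma-C)\|_F&\le\|\Pi(\Sigma-C)(I-\Pi_+)\|_F+\|\Pi\Sigma\Pi_+\|_F\\&\le\sqrt{3\lambda/2}\,\sqrt{5K}\,D+K\sqrt{18\lambda/\alpha}\cdot2D\\&\le12KD\sqrt{\lambda/\alpha}.\end{aligned}$$

Now use the identity

$$\Pi U\Sigma_0=\Pi\Sigma U=C\Pi U+\Pi(\Sigma-C)U.$$

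Since $\Sigma_0\succeq I$ and $\|C\Pi\|\le1/2$, it implies

$$\|\Pi U\|_F\le24KD\sqrt{\lambda/\alpha}=144K\omega L\delta/\alpha\le a\delta.$$

Finally,

$$\|P_W-P\|_F^2=\dim W-r+2\|\Pi U\|_F^2\le(324+2\cdot144^2)(K\omega L/\alpha)^2\kappa\le a^2\kappa.\qquad∎$$

**Lemma 8 (The new predictor).** *Step 4 returns a $(\delta/2)$-predictor.*

*Proof.* The assumption on the subspace shows that $P\in\mathcal Q$, with witnesses $Y=P$ and $Y_j=Uu_ju_j^\top U^\top$. By Lemma 7, therefore, $\|F\|_F\le a\sqrt\kappa+1\le2a\sqrt\kappa$.

Every $Q\in\mathcal Q$ satisfies

$$(Qw)_j^2\le w^\top Yw/d+\langle ww^\top,Y_j-Y/d\rangle.$$

Taking the Euclidean norm over $j$ and using (2),

$$d\sum_j(Qw)_j^4\le(1+\sqrt K)^2\|w\|^4\le4K\|w\|^4. \tag{10}$$

If $\delta\ge1$, then $B=Q$ and $\|(I-B)U\|_F\le a\delta+\|F\|_F\le3a\delta$. The second condition in (3) follows from (10).

If $\delta<1$, then $B=P_W=Q+F$, and the first condition follows from Lemma 7. Here $1+\|F\|_F^2\le5a^2$, so

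$$\sum_j\frac{(Bw)_j^4}{\mu_j}\le40a^2\sum_j\frac{(Qw)_j^4+\|F_j\|^4\|w\|^4}{1/d+\|F_j\|^2}\le40a^2(4K+4a^2)\|w\|^4\le b^4\|w\|^4.\qquad∎$$

Lemmas 6, 7 and 8 together prove Lemma 2.

## C Proofs of the Corollaries and Proposition 1

**Proof of Corollary 1.**

*(C1).* Let $g_1,\dots,g_N$ be independent $\mathcal N(0,I_r)$ vectors, with $r^2\le N/\log N$ and $N$ larger than an absolute constant. Let $M$ be their empirical second moment.

The singular values of an $N\times r$ standard Gaussian matrix lie in $\sqrt N\pm(\sqrt r+t)$ with probability at least $1-2e^{-t^2/2}$ [7]. Hence $I/2\preceq M\preceq2I$ with probability at least $1-2/N$.

Put $\psi_i=\mathrm{vec}(g_ig_i^\top-I)$, so that $\mathbb E\psi_i\psi_i^\top\preceq2I$. With probability at least $1-1/N$, every $\|g_i\|\le\sqrt r+2\sqrt{\log N}$. In that case $\|\psi_i\|^2\le R:=20N/\log N$ for all $i$.

We use the matrix Chernoff bound [18]. Consider independent positive semidefinite $p\times p$ matrices of norm at most $R$, whose expected sum has norm at most $\bar\mu$. For $t\ge e$, their sum has norm above $t\bar\mu$ with probability at most $p(e/t)^{t\bar\mu/R}$.

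Apply this to $\psi_i\psi_i^\top\mathbf 1\{\|\psi_i\|^2\le R\}$ with $p=r^2$, $\bar\mu=2N$ and $t=20$. Except with a further probability $1/N$, for all $X$,

$$\frac1N\sum_i\langle X,g_ig_i^\top-M\rangle^2\le\frac1N\sum_i\langle X,g_ig_i^\top-I\rangle^2\le40\|X\|_F^2.$$

It follows that $(\sqrt2g_i)$ and $(M^{-1/2}g_i)$ are both $160$-regular. For $N=m$, the first family has the law of $(\xi_i)$. For $N=d$, the second is $(\sqrt d\,u_j)$ for an orthonormal basis of a uniformly random subspace.

*(C2).* We use the following theorem of Ivkov and Kothari [13]. Suppose an adversary replaces any $(1-\alpha')n$ of $n\ge d^{\mathrm{poly}(1/\alpha')}$ independent samples from an unknown Gaussian. There is an algorithm, running in time polynomial in the input size with exponent $\mathrm{poly}(1/\alpha')$, that lists $O_{\alpha'}(1)$ Gaussians. With high probability, one of them is within total variation distance $1-c(\alpha')$ of the unknown one, where $c(\alpha')>0$.

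For a value $\tau$ chosen below, run Algorithm 1 with $\delta_*=\tau/n$. Then add independent $\mathcal N(0,\tau^2I)$ noise to each $\hat x_i$. Conditionally on the data, replacing $\hat x_i$ by $v_i$ on the repaired inliers changes the law of the result by at most $\sqrt n\,\delta_*/\tau=n^{-1/2}$ in total variation. After this replacement the points form a valid input to [13], with $\alpha'=\alpha/2$ and covariance $\Sigma_\tau=2P+\tau^2I$.

Projection onto a line does not increase total variation distance. Two univariate Gaussians have distance tending to 1 as the ratio of their variances diverges, whatever their means. So some listed covariance satisfies

$$C_\alpha^{-1}\Sigma_\tau\preceq\hat\Sigma\preceq C_\alpha\Sigma_\tau,$$

where $C_\alpha\ge1$ depends only on $\alpha$.

Choose $\tau=\delta/C_\alpha$. Then $\hat\Sigma$ has exactly $r$ eigenvalues that are at least $2/C_\alpha$. Let $\hat P$ project onto their eigenvectors. From $\hat P\preceq C_\alpha\hat\Sigma/2$ we get $\|(I-P)\hat P\|\le C_\alpha\tau=\delta$. The ranks are equal, so $\|\hat P-P\|\le\delta$. ∎

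**Proof of Corollary 2.** Put $\tau=a\delta_*$. If there are at least two clusters, the hypothesis forces $\tau<1/2$.

Suppose Theorem 1 assigns the same pair $(A,W)$ to clusters $p\neq q$. The subspace $W'=P_WV_q$ has the same dimension as $V_q$, and $\|P_{W'}-P_{V_q}\|\le\tau$. Write

$$(I-P_{V_q})P_{V_p}=(I-P_W)P_{V_p}+(P_W-P_{W'})P_{V_p}+(P_{W'}-P_{V_q})P_{V_p}.$$

The outer terms have norm at most $\tau$, and the middle term has rank at most $a^2$. So at most $a^2$ singular values exceed $2\tau$, a contradiction. ∎

**Proof of Proposition 1.** Let $s=\alpha d$. Take as data all vectors in $\{\pm d^{-1/2}\}^d$ with exactly $s$ negative entries.

For each $j$, let $\mathcal I_j$ be the set of rows that are negative in coordinate $j$. Give all of them the clean point $v^{(j)}\in\{\pm d^{-1/2}\}^d$ whose only negative entry is the $j$-th. Then $|\mathcal I_j|=\alpha n$, and both assumptions hold with $r=K=1$. Column $j$ is uncorrupted on $\mathcal I_j$. Every other column is corrupted on a fraction $(s-1)/(d-1)\le\alpha$ of it.

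The points $v^{(j)}$ are at mutual distance $\sqrt{8/d}>2/d$. So a repaired row is within $1/d$ of at most one of them. Since $\sum_j|\mathcal I_j|=\alpha dn$, some $\mathcal I_j$ has at most a $1/(\alpha d)$ fraction repaired.

The matrix with columns $v^{(j)}$ is $(\mathbf 1\mathbf 1^\top-2I)/\sqrt d$, whose least singular value is $2/\sqrt d$. Suppose the dimensions in a valid list sum to less than $d$. Then some unit vector $w$ is orthogonal to every listed subspace, and so $|\langle w,v^{(j)}\rangle|\le1/d$ for all $j$. This gives $\sum_j\langle w,v^{(j)}\rangle^2\le1/d<4/d$, a contradiction. ∎
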